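\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\usepackage[round]{natbib}

\newcommand{\marg}{\operatorname{marg}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ddim}{\operatorname{ddim}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sph}{\mathbb S^3}
\newcommand{\serr}{\widehat R_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A large margin does not make 1-NN Bayes consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margin-regularized $1$-NN predicts from a sub-sample in which opposite labels lie far apart. It is known to be Bayes consistent when the sub-sample is charged for every point that it discards. The same conclusion has been stated for the rule that charges only for training mistakes. We show that this version is false. There is a noiseless, linearly separable distribution in $\R^{11}$ on which plain $1$-NN eventually has error zero, while the regularized rule has error at least $1/100$ under every penalty that favors larger margins. With label noise, the rule can fail in the plane for all margins at once. We also find when margin alone does control generalization. Over marginals in $[0,1]^d$ that give mass $O(t^s)$ to balls of radius $t$, with $d-1<s\le d$, the necessary and sufficient sample size at margin $\g$ is of order $\g^{-D}$, where $D=d+\frac{(d-1)(d-s)}{2(s-d+1)}$.
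\end{abstract}

\section{Introduction}
The $1$-nearest neighbor ($1$-NN) classifier reproduces every training label, and so it is generally not Bayes consistent when the labels are noisy \citep{CH67}. One remedy is to predict from a sub-sample $T$ of the sample $S$ in which opposite-labeled points are at least $\g$ apart. \citet{KW15} proved that choosing the \emph{margin} $\g$ by structural risk minimization (SRM) gives a strongly Bayes consistent learner in every bounded doubling space.

SRM needs a measure of how well $T$ fits $S$, and there are two candidates. One may count the points of $S$ that $T$ \emph{discards}, or the points of $S$ that the induced classifier $h_T$ \emph{mislabels}. The second count is the ordinary training error, and it never exceeds the first. It would therefore give a sharper bound,
\begin{equation}\label{eq:schem}
\text{generalization error of }h_T\;\le\;\text{training error of }h_T\;+\;\mathsf{complexity}_n(\g).
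\end{equation}
In their introduction, Kontorovich and Weiss state both the bound and their main result in terms of mislabeled points, and their Section~3 treats the two optimization problems as equivalent. Their algorithm, however, computes a minimum vertex cover. It thus minimizes the number of discarded points, and this is the quantity that their proof controls.

We show that the theorem cannot be improved from discarded points to mislabeled points. The theorem about the vertex cover algorithm is unaffected.

\paragraph{Main results.}
The \emph{fewest-mistakes rule} finds, for each $\g$, a sub-sample of margin at least $\g$ with the least training error. It then selects $\g$ by adding a penalty that is strictly decreasing in $\g$.
\begin{itemize}
\item[(i)] \emph{The rule fails on separable data} (Theorem~\ref{thm:sep}). We give a linearly separable distribution on four clusters in $\R^{11}$ for which, almost surely for all large $n$, every output under every penalty has error at least $1/100$. The same holds for every sub-sample of largest margin among those with no training mistakes, which is the $1$-NN analogue of the hard-margin SVM. Thus \eqref{eq:schem} fails for every complexity term that vanishes as $n\to\infty$ at fixed $\g$, even one that depends on the distribution.
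\item[(ii)] \emph{With noise, no choice of margin helps} (Theorem~\ref{thm:plane}). For a fixed distribution in $\R^2$, the excess error is bounded away from zero simultaneously for all $\g$ and all minimizers of the training error. Neither cross-validation nor an oracle for $\g$ restores consistency. There is no such example on the line.
\item[(iii)] \emph{The threshold for \eqref{eq:schem} is sharp} (Theorem~\ref{thm:threshold}). Consider the marginals on $[0,1]^d$ that give mass $O(t^s)$ to balls of radius $t$, where $d-1<s\le d$. A vanishing complexity term, valid over this class, exists if and only if $n\g^D\to\infty$, where
\begin{equation}\label{eq:D}
D=d+\frac{(d-1)(d-s)}{2(s-d+1)}.
\end{equation}
The exponent equals $d$ when $s=d$ and diverges as $s\downarrow d-1$. Our proof also shows that the result as stated by Kontorovich and Weiss is true for every marginal with a density on the cube (Corollary~\ref{cor:density}).
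\end{itemize}
The failures have a common cause. A margin keeps the decision boundary away from the retained points, but not from the discarded ones. By choosing which distant points to retain, the learner can bend the boundary slightly, in a linear number of places, and so memorize data that lie along it.

\paragraph{Related work.}
Margin bounds for $1$-NN originate with \citet{LB04} and \citet{GKK14}, and were sharpened by \citet{GKN18}. Their empirical terms count margin violations or discarded points. The vertex cover step was later studied as a defense against adversarial examples \citep{YRWC20,BC20}, again with the number of discarded points as the objective. \citet{CGNT02} analyze prototype rules through a different margin, which is measured at every training point. All of these results are compatible with ours.

Sub-samples with no training mistakes go back to \citet{Hart68}. The training error is known to be a sound criterion when the \emph{size} of the prototype set is constrained \citep[Chapter~19]{DGL96} or penalized \citep{KSW17}. The latter approach gives universal consistency in every metric space where this is possible \citep{HKSW21}, and \citet{KeW23} obtained near-minimax rates for the resulting prototype rule. Our examples show that margin cannot take the place of size. They differ from the inconsistency examples of \citet{CG06} and \citet{KSW17}, which need infinite dimension. We know of no earlier counterexample to \eqref{eq:schem}, and of no earlier consistency proof for the fewest-mistakes rule.

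Several of our tools are borrowed. The lifting $u\mapsto uu^\top$ is a standard way to turn distances to subspaces into distances between points \citep{BHZ11}. Our slab-growing procedure is similar in spirit to the stable allocation of \citet{HHP06}. The upper bound in (iii) combines the classical reduction of a $1$-NN classifier to its relevant points (see \citealp{Epp22}), the entropy estimate of \citet{Bro76}, and the usual sample compression argument.

\section{Preliminaries}
\paragraph{Instance space.}
Throughout, $\X$ is a bounded subset of $\R^d$ with the Euclidean metric $\rho$, and margins range over $(0,\diam\X]$. We describe the examples in convenient units. Rescaling them to unit diameter changes nothing.

\paragraph{Learning model.}
The sample $S$ consists of the first $n$ terms of an iid sequence $(X_i,Y_i)\in\X\times\{-1,1\}$, and $\mu$ is the law of $X_i$. A classifier $h$ has error $R(h)=\P(h(X)\ne Y)$ and training error $\serr(h)=n^{-1}|\{i\le n:h(X_i)\ne Y_i\}|$. We write $h^*$ for a Bayes classifier and $R^*=R(h^*)$. A learner is \emph{strongly Bayes consistent} for a distribution if its error tends to $R^*$ almost surely. A statement holds \emph{eventually} if, almost surely, it holds for all large $n$.

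\paragraph{Sub-samples and margin.}
A nonempty sub-sample $T\subseteq S$ with positive part $T_+$ and negative part $T_-$ has margin $\marg(T)=\rho(T_+,T_-)$ and induces the classifier
\[
h_T(x)=\sign\bigl(\rho(x,T_-)-\rho(x,T_+)\bigr).
\]
Distances to the empty set are infinite, and $\sign(0)=1$. We write $\T_n(\g)$ for the collection of nonempty sub-samples of margin at least $\g$.

\paragraph{Constants and inequalities.}
The letters $c,C$ denote positive constants that may change from line to line. We use the inequalities of Hoeffding, Bernstein, McDiarmid and Efron--Stein in their standard forms \citep{BLM13}.

\section{Learning Algorithm: Fewest-Mistakes $1$-NN}
The two measures of fit at margin $\g$ are
\[
\nu_n(\g)=\min_{T\in\T_n(\g)}\frac{|S\setminus T|}{n}
\qquad\text{and}\qquad
\eps_n^*(\g)=\min_{T\in\T_n(\g)}\serr(h_T).
\]
Since $h_T$ is correct on $T$, we have $\eps_n^*(\g)\le\nu_n(\g)$. The vertex cover algorithm computes $\nu_n$. We study the rule based on $\eps_n^*$, without regard to its running time.

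\paragraph{Inner step: choosing the sub-sample.}
Call $T\in\T_n(\g)$ \emph{$\g$-optimal} if $\serr(h_T)=\eps_n^*(\g)$. Our results hold for all $\g$-optimal sub-samples, so the way ties are broken is immaterial.

\paragraph{Outer step: choosing the margin.}
A \emph{penalty} is a function $r(n,\g)\in[0,\infty)$ that is strictly decreasing in $\g$. The rule picks a minimizer $\g_n^*$ of
\begin{equation}\label{eq:srm}
\eps_n^*(\g)+r(n,\g)
\end{equation}
and outputs $h_T$ for a $\g_n^*$-optimal $T$. The minimum is attained because $\eps_n^*$ is a left-continuous step function. With $\g$ measured in units of $\diam\X$, the penalty of \citet{KW15} is
\begin{equation}\label{eq:pen}
\frac4\g\Bigl(\frac{c_0}{n}\Bigr)^{\frac1{2(\ddim+1)}}
+\sqrt{\frac{\frac{c_1}{\ddim+1}\log\frac n{c_0}+2c_1\log\log\frac{2e}\g}{n}},
\end{equation}
where $\ddim$ is the doubling dimension of $\X$ and $c_0,c_1$ are constants.

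\section{Inconsistency proofs}
We present the two examples in turn. Proofs of the lemmas are deferred to the Appendix.

\subsection{Separable data}
\begin{theorem}\label{thm:sep}
There is a distribution on a compact set $\X\subset\R^{11}$, whose classes are strictly separated by a hyperplane, for which the following hold eventually.
\begin{itemize}
\item[(a)] The plain $1$-NN classifier has $R(h_S)=0$.
\item[(b)] For every penalty, every output $h_T$ of the fewest-mistakes rule has $R(h_T)\ge1/100$.
\item[(c)] Every $T$ of largest margin subject to $\serr(h_T)=0$ has $R(h_T)\ge1/100$.
\end{itemize}
\end{theorem}

\paragraph{The distribution.}
Let $\sigma$ be the uniform probability measure on the unit sphere $\Sph\subset\R^4$. The map $\phi(u)=uu^\top-I/4$ sends $\Sph$ into the traceless symmetric $4\times4$ matrices. With the Frobenius inner product these form a copy of $\R^9$, and
\[
\ip{\phi(u)}{\phi(v)}=\ip uv^2-\tfrac14 .
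\]
For $y=\pm1$ and $u\in\Sph$, define two points of $\R^{11}$ by
\[
a_y(u)=(\phi(u),\,2y,\,0),\qquad b_y(u)=(-\phi(u),\,0,\,y).
\]
The space $\X$ is the union of the four clusters $A_y=a_y(\Sph)$ and $B_y=b_y(\Sph)$. Put $A=A_+\cup A_-$ and $B=B_+\cup B_-$. Draw a uniform label $Y$ and an independent $U\sim\sigma$. Independently of these, set $X=b_Y(U)$ with probability $1/50$ and $X=a_Y(U)$ otherwise.

The last two coordinates of $X$ sum to $Y$ or $2Y$, so the classes are strictly separated by a hyperplane. The squared distances are as follows.
\begin{center}
\begin{tabular}{l|l}
pair of points & squared distance\\\hline
in the same cluster & in $[0,2]$\\
one in $B_+$, one in $B_-$ & in $[4,6]$\\
$a_y(u)$ and $b_{y'}(v)$, for any $y,y'$ & $6+2\ip uv^2$\\
one in $A_+$, one in $A_-$ & in $[16,18]$
\end{tabular}
\end{center}
In particular, $R(h_S)=0$ as soon as $S$ meets all four clusters. This proves (a).

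\paragraph{Large margins generalize badly.}
Let $T\in\T_n(4)$. If $T$ has only one label, then $R(h_T)=1/2$. Otherwise $T\subseteq A$, because a point of $B$ is within $\sqrt8<4$ of every point of $\X$. Now $b_+(v)$ and $b_-(v)$ are equidistant from each point of $A$. They therefore receive the same prediction, which is wrong for one of them. Hence
\begin{equation}\label{eq:bad}
R(h_T)\ge\tfrac12\cdot\tfrac1{50}=\tfrac1{100}\qquad\text{for all }T\in\T_n(4).
\end{equation}
It remains to show that
\begin{equation}\label{eq:fit}
\eps_n^*(4)=0\quad\text{eventually}.
\end{equation}
Indeed, \eqref{eq:fit} makes the objective \eqref{eq:srm} smaller at $\g=4$ than at any $\g<4$. So $\g_n^*\ge4$, and (b) follows from \eqref{eq:bad}. Part (c) follows from the same two displays.

\paragraph{Large margins fit the sample.}
The point $b_y(v)$ ranks the points $a_{\pm}(u)$ by $|\ip uv|$, that is, by how close $u$ is to the great sphere $v^\perp$. We will give each sample point in $B$ its own nearest neighbor in $A$, with the correct label. This is possible because thin slabs around different great spheres overlap very little. The overlap is governed by the reciprocal sines
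\[
w_{ij}=\bigl(1-\ip{v_i}{v_j}^2\bigr)^{-1/2},\qquad i\ne j.
\]

\begin{lemma}\label{lem:spread}
Let $v_1,v_2,\ldots$ be iid with law $\sigma$. Almost surely, for all large $m$ and all $i\le m$,
\[
\max_{j\le m,\,j\ne i}w_{ij}\le m^{3/4}\qquad\text{and}\qquad\sum_{j\le m,\,j\ne i}w_{ij}\le1.3\,m .
\]
\end{lemma}

The next lemma is the main step. Its labels are arbitrary.

\begin{lemma}\label{lem:slab}
Let $m\ge2$, and fix $(v_1,y_1),\ldots,(v_m,y_m)\in\Sph\times\{-1,1\}$ such that
\begin{equation}\label{eq:spread}
\max_{j\ne i}w_{ij}\le n^{3/4}\qquad\text{and}\qquad\sum_{j\ne i}w_{ij}\le0.03\,n\qquad\text{for all }i.
\end{equation}
Let $\Pi$ be a Poisson process on $\Sph\times\{-1,1\}$ whose intensity $\lambda$ equals $(n/3)\sigma$ on each copy of $\Sph$. With probability at least $1-m\exp(-cn^{1/4})$, where $c$ is absolute, there are points $(u_i,y_i)\in\Pi$, $i\le m$, with
\begin{equation}\label{eq:own}
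|\ip{u_i}{v_i}|<|\ip{u_j}{v_i}|\qquad\text{for all }j\ne i.
\end{equation}
\end{lemma}

Let $b_{y_1}(v_1),\ldots,b_{y_m}(v_m)$ be the points of $S$ in $B$. Let $\mathcal E_n$ be the event that $m\le n/10$, that both labels occur among the $y_i$, and that \eqref{eq:spread} holds. Since $m/n\to1/50$ almost surely, Lemma~\ref{lem:spread} shows that $\mathcal E_n$ holds eventually.

Condition on the indices and values of the points in $B$, and suppose that $\mathcal E_n$ holds. At least $0.9n$ points remain, and their parameters $(U,Y)$ are iid uniform on $\Sph\times\{-1,1\}$. Extend these to an infinite iid sequence and take its first $N$ terms, where $N$ is an independent Poisson variable of mean $2n/3$. The result is a process $\Pi$ as in Lemma~\ref{lem:slab}. It uses only actual sample points unless $N>0.9n$, which has probability at most $e^{-cn}$.

The failure probabilities are summable in $n$. By the Borel--Cantelli lemma, $S$ eventually contains a sub-sample $T=\{a_{y_i}(u_i):i\le m\}$ satisfying \eqref{eq:own}. Its margin is at least $4$. It meets both $A_+$ and $A_-$, so $h_T$ is correct on all of $A$. By \eqref{eq:own}, the unique nearest neighbor of $b_{y_i}(v_i)$ in $T$ is $a_{y_i}(u_i)$. Thus $\serr(h_T)=0$, which proves \eqref{eq:fit} and Theorem~\ref{thm:sep}.\qed

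\subsection{Noisy data in the plane}
In the preceding example a lucky choice of margin would have worked, since $S$ itself is $\g$-optimal for small $\g$. With noise, even this can be ruled out.

\begin{theorem}\label{thm:plane}
There are a constant $c>0$ and a distribution on a compact set $\X\subset\R^2$ for which the following holds eventually: for every $\g>0$ and every $\g$-optimal $T$,
\[
R(h_T)\ge R^*+c .
\]
The function $\P(Y=1\mid X=x)$ is Lipschitz on $\X$ and bounded away from $1/2$.
\end{theorem}

\paragraph{Stacks.}
We describe the construction in every dimension $d\ge2$, since it is needed again in Section~\ref{sec:threshold}. Fix $g>0$, an integer $k\ge1$ and a thickness $0\le\tau\le g/(10dk^2)$, and put $H=dg$. A \emph{stack} is a translate of the union of three \emph{plates}
\[
[0,g]^{d-1}\times[jH,\,jH+\tau],\qquad j=-1,0,1.
\]
Points of the top plate are labeled $1$ and points of the bottom plate $-1$. Labels on the middle plate are random.

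Divide $[0,g]^{d-1}$ into $k^{d-1}$ cubes of side $g/k$. Each cube has a \emph{column}, consisting of the points whose first $d-1$ coordinates form a vector within $g/(8k)$ of its center. A column is \emph{full} if it contains a sample point in each of the three plates. The \emph{target} of a full column is its middle sample point of least index. In each full column, we \emph{select} the sample point of least index in the outer plate whose label agrees with the target's.

\begin{lemma}\label{lem:stack}
A stack has diameter less than $3H$, and its selected points have margin at least $H$. Suppose that $T$ consists of the selected points and of points at distance at least $3H$ from the stack. Then $h_T$ is correct on every target. If both labels occur among the selected points, then $h_T$ is also correct on both outer plates.
\end{lemma}

\paragraph{The distribution.}
Take $d=2$, $g=1$ and $\tau=0$, so that the plates are the three segments $[0,1]\times\{-2,0,2\}$. Add a positive atom at $(0,-10)$ and a negative atom at $(0,-12)$. Each of these five pieces has mass $1/5$, spread uniformly in the case of a segment. On the middle segment the label is $1$ with probability $(1+p)/2$, where
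\[
p=(1-e^{-1/20})^3 .
\]
Then $R^*=(1-p)/10$. The conditional probability is constant on each piece, which gives the last claim of the theorem.

\paragraph{Margins $\g>2$.}
A sub-sample $T\in\T_n(\g)$ meets at most one atom and carries at most one label on each segment. If it meets an atom, both atoms receive that atom's label. Otherwise both receive the label that $T$ carries on the lowest segment that it meets. In either case one atom is mislabeled, so $R(h_T)\ge R^*+1/5$.

\paragraph{Margins $\g\le2$.}
Use $k=n$ columns, and let $T_0$ consist of the selected points and the sample points at the atoms. Then $\marg(T_0)\ge2$. A column meets each segment in mass $1/(20n)$, so the probability that it is full tends to $p$. By McDiarmid's inequality, there are almost surely $(p+o(1))n$ full columns, and eventually both labels are selected. By Lemma~\ref{lem:stack}, $h_{T_0}$ then errs on $S$ only at middle points that are not targets.

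The instances and the labels of the targets determine $T_0$. Given this information, the other middle points are mislabeled independently, each with probability at most $(1+p)/2$. Hoeffding's inequality gives, almost surely,
\[
\serr(h_{T_0})\le\frac{1+p}2\Bigl(\frac15-p\Bigr)+o(1)\le R^*-\frac{3p}{10}+o(1).
\]
Eventually, therefore, every $\g$-optimal $T$ with $\g\le2$ has $\serr(h_T)\le R^*-p/4$. The following lemma shows that no sub-sample can overfit to this extent without harm, and completes the proof of Theorem~\ref{thm:plane}.

\begin{lemma}\label{lem:overfit}
For the distribution above, there is a $c>0$ such that, eventually, every sub-sample $T$ with $\serr(h_T)\le R^*-p/4$ has $R(h_T)\ge R^*+c$.
\end{lemma}

\section{When margin suffices}\label{sec:threshold}
Both examples put positive mass on a hyperplane. We now measure how far a marginal must be from doing so for \eqref{eq:schem} to hold. Let $d\ge2$ and $d-1<s\le d$. Write $\mathcal P(s,L)$ for the distributions on $[0,1]^d\times\{-1,1\}$ whose marginal gives mass at most $Lt^s$ to every ball of radius $t$. The smallest complexity term that makes \eqref{eq:schem} true is
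\[
\Delta_n(\g)=\max_{T\in\T_n(\g)}\bigl(R(h_T)-\serr(h_T)\bigr).
\]
With $\alpha=s-d+1\in(0,1]$, the exponent \eqref{eq:D} reads $D=d+(d-1)(1-\alpha)/(2\alpha)$.

\begin{theorem}\label{thm:threshold}
Fix $d$, $s$ and $L\ge(16d)^d+1$.
\begin{itemize}
\item[(a)] For every $\eps>0$ there are $K,c>0$ such that, for every distribution in $\mathcal P(s,L)$, every $\g\in(0,1]$ and every $n\ge K\g^{-D}$,
\[
\P(\Delta_n(\g)>\eps)\le2e^{-cn}.
\]
The same holds with $d$ in place of $D$ for every marginal with a density on $[0,1]^d$, with $K$ depending on the density.
\item[(b)] For every $K>0$ there is a $c>0$ with the following property. For each large $n$, some distribution in $\mathcal P(s,L)$ has $\E\Delta_n(\g)\ge c$ for all $\g$ with $n\le K\g^{-D}$.
\end{itemize}
\end{theorem}

\subsection{The upper bound}
We show that $h_T$ is determined by a small fraction of the sample, even though $T$ may be large. For $T\in\T_n(\g)$, let $T^\circ$ consist of the points of $T$ that lie on the boundary of some open ball of radius $\g/2$ in $\R^d$ disjoint from $T$.

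\begin{lemma}\label{lem:relevant}
If $T\in\T_n(\g)$ contains both labels, then $h_T=h_{T^\circ}$.
\end{lemma}

\begin{lemma}\label{lem:cover}
For all $\g,\theta\in(0,1]$ there is a deterministic family $\U$ of subsets of $\R^d$ with the following properties, where $C$ depends only on $d$.
\begin{itemize}
\item[(i)] $\log|\U|\le C\g^{-d}\theta^{-(d-1)/2}$.
\item[(ii)] Each $U\in\U$ is a union of at most $C\g^{-d}\theta^{-(d-1)}$ balls of radius $\theta\g$.
\item[(iii)] For every finite $T\subset[0,1]^d$, some $U\in\U$ contains $T^\circ$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Choose $0<\kappa<\min\{\eps,1\}/2$ so small that, for all $n$, at most $e^{\eps^2n/4}$ subsets of $\{1,\ldots,n\}$ have size at most $\kappa n$. Apply Lemma~\ref{lem:cover} with $\theta=\theta_0\g^{(1-\alpha)/\alpha}$, where $\theta_0\le1$ is a constant. Then every $U\in\U$ satisfies
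\[
\mu(U)\le C\g^{-d}\theta^{-(d-1)}\cdot L(\theta\g)^s=CL\theta_0^\alpha,
\qquad\text{and}\qquad
\log|\U|\le C\theta_0^{-(d-1)/2}\g^{-D}.
\]
Fix $\theta_0$ so that $\mu(U)\le\kappa/4$, and then $K$ so that $\log|\U|\le\kappa n/4$. If $\mu$ merely has a density, take $\theta=\theta_0$ instead. Each $U$ then has volume at most $C\theta_0$, and absolute continuity gives the same two inequalities for $n\ge K\g^{-d}$.

By the Chernoff bound, a given $U$ contains more than $\kappa n$ sample points with probability at most $\exp((e-1)n\mu(U)-\kappa n)\le e^{-\kappa n/2}$. So with probability at least $1-e^{-\kappa n/4}$, no $U\in\U$ does. On this event, by Lemmas~\ref{lem:relevant} and~\ref{lem:cover}, every $h_T$ with $T\in\T_n(\g)$ is induced by a sub-sample $S_I$ whose index set has $|I|\le\kappa n$. (If $T$ has only one label, a single point suffices, and we may assume $K\ge1/\kappa$.)

For a fixed such $I$, put $h=h_{S_I}$. Then
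\[
n\bigl(R(h)-\serr(h)\bigr)\le|I|+\sum_{i\notin I}\bigl(R(h)-\mathbf 1_{\{h(X_i)\ne Y_i\}}\bigr).
\]
Given $S_I$, Hoeffding's inequality shows that the sum exceeds $\eps n/2$ with probability at most $e^{-\eps^2n/2}$. A union bound over $I$ yields $\P(\Delta_n(\g)>\eps)\le e^{-\kappa n/4}+e^{-\eps^2n/4}$.
\end{proof}

\begin{corollary}\label{cor:density}
Let $\X=[0,1]^d$, and suppose that either $\mu$ has a density or $d=1$. Let the penalty satisfy $r(n,\g)\to0$ for each $\g$, and $r(n,(K/n)^{1/d})\to\infty$ for each $K$. Then the fewest-mistakes rule is strongly Bayes consistent. In particular, this holds for the penalty \eqref{eq:pen}.
\end{corollary}

\begin{proof}
When $d=1$, a classifier $h_T$ with $T\in\T_n(\g)$ changes sign at most $1/\g$ times, so it is induced by at most $2/\g$ sample points. The last paragraph of the preceding proof then gives Theorem~\ref{thm:threshold}(a) with exponent $1$, for every distribution.

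Fix $0<\eps<1/2$. By inner regularity there are compact sets $Q_y\subseteq\{h^*=y\}$ with $\mu(Q_+\cup Q_-)\ge1-\eps$. Put $\g_0=\min\{1,\rho(Q_+,Q_-)\}>0$. The sub-sample $\{(X_i,Y_i):X_i\in Q_{Y_i}\}$ has margin at least $\g_0$, and $\P(X\notin Q_Y)\le R^*+\eps$. Hence, eventually,
\[
\eps_n^*(\g_n^*)+r(n,\g_n^*)\le\nu_n(\g_0)+r(n,\g_0)\le R^*+2\eps .
\]
Let $K$ be given by Theorem~\ref{thm:threshold}(a) for this $\eps$. The display forces $\g_n^*\ge(K/n)^{1/d}$ eventually, and the Borel--Cantelli lemma gives $\Delta_n((K/n)^{1/d})\le\eps$ eventually. So the output eventually has error at most $R^*+3\eps$. Finally, the cube has $\ddim\ge d$, and so \eqref{eq:pen} meets both conditions.
\end{proof}

\subsection{The lower bound}
We fill half of the cube with thin stacks. Each contributes to the gap between error and training error as follows.

\begin{lemma}\label{lem:gain}
There are $p_0>0$ and $k_0,n_0\ge1$, depending only on $d$, for which the following holds when $n\ge n_0$. Consider a stack with $k\ge k_0$ and $J=k^{d-1}$ columns. Suppose that $\mu$ is uniform on each plate with mass $J/n$, and that the middle labels are fair coin flips. Then, for $T$ as in Lemma~\ref{lem:stack} and chosen without using the labels of the stack's non-target middle points, the expected number of training mistakes of $h_T$ in the stack is at most $J/2-p_0J/4$.
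\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Here $C$ and the constants in $\asymp$ depend only on $d$. For a constant $K'\ge K$ to be chosen, and $n$ large, put
\[
g=(K'/n)^{1/D},\qquad k=\bigl\lceil k_0\,g^{-(1-\alpha)/(2\alpha)}\bigr\rceil,\qquad \tau=\frac g{10dk^2},\qquad J=k^{d-1}.
\]
Place $M\asymp g^{-d}$ stacks in $[0,1/2]\times[0,1]^{d-1}$ on a grid of spacing $6H$, so that they are at least $3H$ apart. Give each the mass and labels of Lemma~\ref{lem:gain}. Their total mass is
\[
q=3MJ/n\asymp g^{-D}/n=1/K'.
\]
Take $K'$ large enough that $q\le1/2$. Spread the remaining mass uniformly, with label $1$, over the cube $Q=[1-1/(8d),1]^d$.

We check that this distribution is in $\mathcal P(s,L)$. It suffices to consider balls of radius $t\le1$. The cube $Q$ contributes at most $(16dt)^d\le(16d)^dt^s$ to the mass of such a ball. If $t\ge g$, the stacks contribute at most $Cqt^d\le Cqt^s$. If $t<g$, the ball meets at most one stack, which contributes at most
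\[
Cqg^d\,(t/g)^{d-1}\min\{1,t/\tau\}\;\le\;Cq\,g\tau^{-\alpha}\,t^s\;\le\;Cq\,t^s .
\]
The last step uses $g\tau^{-\alpha}=(10d)^\alpha g^{1-\alpha}k^{2\alpha}\le C$. For $K'$ large we have $Cq\le1$, as required.

Let $T$ consist of the selected points of all the stacks and the sample points in $Q$. It is empty with probability at most $2^{-n}$, which changes the expectations below by $o(1)$. For large $n$ its margin is at least $g$, and $g\ge\g$ whenever $n\le K\g^{-D}$. The middle plates alone give $R(h_T)\ge MJ/(2n)$. There are no training mistakes in $Q$, so Lemma~\ref{lem:gain} yields
\[
\E\Delta_n(\g)\ge\frac{p_0MJ}{4n}-o(1)=\frac{p_0q}{12}-o(1).
\]
Since $q\asymp1/K'$, this is bounded away from zero.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:spread}}
Given $v_i$, the angles between $v_i$ and the other $v_j$ are iid with density $(2/\pi)\sin^2\vartheta$ on $[0,\pi]$, and $w_{ij}=1/\sin\vartheta$. Hence
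\[
\E w_{ij}=4/\pi<1.28,\qquad\E w_{ij}^2=2,\qquad\P(w_{ij}>t)\le Ct^{-3}.
\]
It follows that $\sum_j\sum_{i<j}\P(w_{ij}>j^{3/4})\le C\sum_jj^{-5/4}<\infty$. Almost surely, then, only finitely many pairs $i<j$ have $w_{ij}>j^{3/4}$, and these values are finite. This gives the first claim. By Bernstein's inequality,
\[
\P\Bigl(\sum_{j\le m,\,j\ne i}\min\{w_{ij},m^{3/4}\}>1.3\,m\Bigr)\le\exp(-cm^{1/4}).
\]
This is summable over $i\le m$ and over $m$. By the first claim, the truncation has no effect for large $m$, and the second claim follows.\qed

\subsection{Proof of Lemma~\ref{lem:slab}}
\paragraph{Slabs.}
Put $\delta=6/n$, and for integers $l\ge0$ let $W_i(l)=\{u\in\Sph:|\ip u{v_i}|<l\delta\}$. Given positive integer \emph{levels} $\ell=(\ell_1,\ldots,\ell_m)$, define
\[
F_i(\ell)=\bigl(W_i(\ell_i)\setminus W_i(\ell_i-1)\bigr)\setminus\bigcup_{j\ne i}W_j(\ell_j).
\]
This is the part of the outermost layer of slab $i$ that lies in no other slab. It suffices to find levels for which $\Pi$ has a point $(u_i,y_i)$ in $F_i(\ell)\times\{y_i\}$ for every $i$, since then $|\ip{u_i}{v_i}|<\ell_i\delta\le|\ip{u_j}{v_i}|$ for all $j\ne i$.

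Call $\ell$ \emph{light} if $\sum_{j\ne i}\ell_jw_{ij}\le0.06\,n$ for all $i$. We claim that
\begin{equation}\label{eq:light}
\ell\text{ is light}\quad\Longrightarrow\quad\lambda\bigl(F_i(\ell)\times\{y_i\}\bigr)\ge1\ \text{ for all }i.
\end{equation}
The projection of $\sigma$ onto any two-dimensional subspace is uniform on the unit disc. In particular, $\ip u{v_i}$ has density $(2/\pi)\sqrt{1-t^2}$, which is at least $1/2$ for $|t|\le1/2$. As $m\ge2$ and $w_{ij}\ge1$, light levels satisfy $\ell_i\delta\le0.36$. So the layer $W_i(\ell_i)\setminus W_i(\ell_i-1)$ has measure at least $\delta$.

Now project onto the span of $v_i$ and $v_j$. The intersection of this layer with $W_j(\ell_j)$ projects into parallelograms of total area $2\delta\cdot2\ell_j\delta\cdot w_{ij}$. Therefore
\[
\sigma(F_i(\ell))\ge\delta-\frac{4\delta^2}\pi\sum_{j\ne i}\ell_jw_{ij}\ge\delta\Bigl(1-\frac{1.44}\pi\Bigr)\ge\frac\delta2=\frac3n,
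\]
which proves \eqref{eq:light}.

\paragraph{A search for good levels.}
Start from $\ell=(1,\ldots,1)$ and proceed in passes. In a pass, ask for $i=1,2,\ldots,m$ in turn whether $\Pi$ meets $F_i(\ell)\times\{y_i\}$. At the first negative answer, increase that $\ell_i$ by one and begin a new pass. Halt when a pass gives $m$ positive answers. We must bound the probability that the search never halts. The difficulty is that widening one slab can deprive other slabs of their points and so start a cascade.

\paragraph{Deferring decisions.}
Give each question the \emph{tag} $(i,\ell_i)$. Levels never decrease, so along any sequence of answers the queried sets have two properties.
\begin{itemize}
\item Successive sets with the same tag decrease.
\item Sets with different tags are disjoint. Indeed, sets with tags $(i,l)$ and $(i,l')$ lie in different layers. A set with tag $(j,l')$, $j\ne i$, that is queried after one with tag $(i,l)$ avoids $W_i(l)$.
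\end{itemize}
Let $\xi_{i,l}$ be independent exponential variables of mean $1$. Consider a second experiment, in which a question about a set $F$ with tag $(i,l)$ is answered positively if and only if $\xi_{i,l}\le\lambda(F)$. We claim that every finite sequence of answers has the same probability in both experiments.

Such a sequence determines all the queried sets. In both experiments its probability is a product over tags: in the first by disjointness and the independence property of $\Pi$, and in the second by construction. For one tag, with sets $F^1\supseteq F^2\supseteq\cdots$, the indicators of $\{\Pi\cap F^t\ne\emptyset\}$ form a nonincreasing $0$--$1$ sequence. So do the indicators of $\{\xi\le\lambda(F^t)\}$. The law of such a sequence is determined by its marginals, and these equal $1-e^{-\lambda(F^t)}$ in both cases. This proves the claim. In particular, the search halts with the same probability in both experiments.

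\paragraph{The search halts.}
Work in the second experiment, and put $\Lambda_i=\min\{l\ge1:\xi_{i,l}\le1\}$. Suppose that $\Lambda=(\Lambda_1,\ldots,\Lambda_m)$ is light. Then $\ell\le\Lambda$ coordinatewise throughout the search. To see this, note that any $\ell\le\Lambda$ is light. If also $\ell_i=\Lambda_i$, then the answer for $i$ is positive by \eqref{eq:light}, so $\ell_i$ is not increased. Each unsuccessful pass increases some level, and so the search halts.

The $\Lambda_j$ are iid geometric with mean $1/(1-e^{-1})<1.6$. Hence there is an absolute $t_0>0$ with $\E e^{t\Lambda_j}\le e^{1.6t}$ for $0\le t\le t_0$. Apply this with $t=t_0n^{-3/4}w_{ij}$, as \eqref{eq:spread} permits. Markov's inequality gives
\[
\P\Bigl(\sum_{j\ne i}\Lambda_jw_{ij}>0.06\,n\Bigr)\le\exp\bigl(t_0n^{-3/4}(1.6\cdot0.03-0.06)n\bigr)=\exp(-0.012\,t_0n^{1/4}).
\]
A union bound over $i$ finishes the proof.\qed

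\subsection{Proof of Lemma~\ref{lem:stack}}
We have $g\sqrt{d-1}\le H/2$ and $\tau\le H/40$. So a plate has diameter less than $H$, the stack has diameter less than $3H$, and the outer plates are more than $H$ apart. If any point is selected, then every point of the stack has all its nearest neighbors in $T$ among the selected points. These facts give all the claims except the one about targets.

Put $b=g/k$. The squared distance from a target to the selected point of its own column is at most $b^2/16+(H+\tau)^2$. Its squared distance to any other selected point is at least $9b^2/16+(H-\tau)^2$. The second quantity exceeds the first by $b^2/2-4H\tau\ge b^2/10$.\qed

\subsection{Proof of Lemma~\ref{lem:overfit}}
Let $N_T$ be the part of the middle segment where $h_T=-1$, so that $R(h_T)-R^*\ge p\,\mu(N_T)$. Almost surely, the middle segment holds $(R^*+o(1))n$ negative sample points, and those outside $N_T$ are training mistakes. Put $a=p/10$. Eventually, for every $T$ with $\serr(h_T)\le R^*-p/4$, the set $N_T$ contains at least $2an$ sample points. There are two cases.

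\emph{At least $an$ of these points are outside $T$.} Put $\beta=4^{-1/a}$, and fix disjoint index sets $I\ne\emptyset$ and $I'$ with $|I'|\ge an$. Conditioning on $S_I$ gives
\[
\P\bigl(\mu(N_{S_I})\le\beta\text{ and }X_i\in N_{S_I}\text{ for all }i\in I'\bigr)\le\beta^{an}=4^{-n}.
\]
There are at most $3^n$ pairs $(I,I')$, so eventually none of these events occurs. Hence $\mu(N_T)>\beta$.

\emph{At least $an$ of these points are in $T$.} The middle sample points are almost surely distinct, so these points have label $-1$. Call a middle sample point \emph{crowded} if another lies within $a/n$ of it. The expected number of crowded points is at most $2an/25$. Inserting or deleting one point changes this number by at most $3$. By McDiarmid's inequality, it is eventually less than $an/2$.

Thus $T$ has at least $an/2$ uncrowded negative points on the middle segment. Each is the unique nearest neighbor of the points of that segment at distance less than $a/(2n)$ from it. These intervals are disjoint, lie in $N_T$, and have length at least $a/(2n)$. Hence $\mu(N_T)\ge a^2/20$.

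The lemma holds with $c=p\min\{\beta,a^2/20\}$.\qed

\subsection{Proof of Lemma~\ref{lem:relevant}}
Suppose that $z\in\R^d$ has $\rho(z,T_+)=\rho(z,T_-)=t$. Then $2t\ge\g$, and the open ball of radius $t$ about $z$ misses $T$. Shrinking this ball toward a nearest neighbor of $z$ shows that every such neighbor is in $T^\circ$. In particular, a tie for $T$ is also a tie for $T^\circ$.

Now suppose that $\rho(x,T_+)<\rho(x,T_-)$; the opposite case is symmetric. Let $x_-$ be a nearest point to $x$ in $T_-$. It remains a nearest point in $T_-$ along the segment from $x$ to $x_-$. By continuity, some $z$ strictly inside this segment has $\rho(z,T_+)=\rho(z,T_-)=\rho(z,x_-)$. Let $x_+$ be a nearest point to $z$ in $T_+$, so that $x_+\in T^\circ$. Then
\[
\rho(x,x_+)\le\rho(x,z)+\rho(z,x_+)=\rho(x,x_-).
\]
Equality would force $x_+=x_-$, which is impossible. Hence $\rho(x,T_+^\circ)<\rho(x,T_-)\le\rho(x,T_-^\circ)$.\qed

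\subsection{Proof of Lemma~\ref{lem:cover}}
We use the following theorem of \citet{Bro76}; see also \citet[Corollary~2.7.10]{VW96}. On a fixed closed ball of $\R^{d-1}$, consider the convex functions that are $2$-Lipschitz and bounded by $2$ in absolute value. For $\theta\in(0,1]$, this class contains a $\theta$-net in the supremum norm of size at most $\exp(C\theta^{-(d-1)/2})$.

Rescale by $2/\g$, so that the balls defining $T^\circ$ have radius $1$. Cover the rescaled domain by at most $C\g^{-d}$ cubes $Q$ of diameter $1/10$, and fix a finite $(1/10)$-net of the unit sphere. For $x\in T^\circ$, let $z_x$ be the center of a ball witnessing this. Assign $x$ to a pair $(Q,e)$, with $e$ in the net, such that $x\in Q$ and $\|z_x-x-e\|\le1/10$.

Fix a pair $(Q,e)$. Use coordinates $(y,t)\in e^\perp\times\R$, with origin at the center of $Q$ and with $e=(0,1)$. If $x$ is assigned to this pair, then $z_x=(y_x,t_x)$ has $\|y_x\|\le1/5$ and $|t_x-1|\le1/5$. Over the disc $\|y\|\le1/10$, the lower boundary of its ball is the graph of
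\[
f_x(y)=t_x-\sqrt{1-\|y-y_x\|^2}.
\]
Since $\|y-y_x\|\le3/10$, we have $|f_x|\le1$, $\|\nabla f_x\|\le1$ and $\nabla^2f_x\preceq2I$ on the disc.

A point $(y,t)\in T\cap Q$ lies outside the ball and has $t<t_x$. So $t\le f_x(y)$, with equality at $x$ itself. It follows that all the points assigned to $(Q,e)$ lie on the graph of $f=\min_xf_x$, where the minimum is over those points. The function
\[
\|y\|^2-f(y)=\max_x\bigl(\|y\|^2-f_x(y)\bigr)
\]
is convex, $2$-Lipschitz and bounded by $2$. Hence $f$ is uniformly within $\theta$ of a member of a fixed list of at most $\exp(C\theta^{-(d-1)/2})$ functions, each $3$-Lipschitz. The points within vertical distance $\theta$ of the graph of such a function are covered by $C\theta^{-(d-1)}$ balls of radius $2\theta$.

Form a member of $\U$ by choosing one function from the list for each pair $(Q,e)$, taking the union of the corresponding balls, and undoing the rescaling. There are at most $C\g^{-d}$ pairs, and (i)--(iii) follow.\qed

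\subsection{Proof of Lemma~\ref{lem:gain}}
A column meets each plate in mass $\omega/n$, where $\omega$ is the volume of a ball of radius $1/8$ in $\R^{d-1}$. For $n\ge n_0$, it is therefore full with probability at least $p_0=(1-e^{-\omega})^3/2$. Targets are classified correctly. Every other middle point is mislabeled with probability $1/2$, since its label is independent of $T$ and of the instances. So the expected number of mistakes on the middle plate is at most $(J-p_0J)/2$.

Let $Z_y$ be the number of selected points with label $y$, so that $\E Z_y\ge p_0J/2$. Resampling one example changes $Z_y$ by at most $2$. It changes $Z_y$ only if the old or the new point lies in the stack, which has probability at most $6J/n$. The Efron--Stein inequality gives $\operatorname{Var}Z_y\le12J$, and Chebyshev's inequality gives
\[
\P(Z_+=0\text{ or }Z_-=0)\le\frac{96}{p_0^2J}.
\]
By Lemma~\ref{lem:stack}, mistakes on the outer plates occur only on this event. The number of sample points on the outer plates is binomial with mean $2J$, so its second moment is at most $6J^2$. By the Cauchy--Schwarz inequality, the expected number of these mistakes is at most $24\sqrt J/p_0$. This is at most $p_0J/4$ once $k_0$ is large enough.\qed

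\begin{thebibliography}{99}
\bibitem[Basri et~al.(2011)]{BHZ11} R.~Basri, T.~Hassner, and L.~Zelnik-Manor. Approximate nearest subspace search. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 33(2), 2011.
\bibitem[Bhattacharjee and Chaudhuri(2020)]{BC20} R.~Bhattacharjee and K.~Chaudhuri. When are non-parametric methods robust? In \emph{ICML}, 2020.
\bibitem[Boucheron et~al.(2013)]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bronshtein(1976)]{Bro76} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.
\bibitem[C\'erou and Guyader(2006)]{CG06} F.~C\'erou and A.~Guyader. Nearest neighbor classification in infinite dimension. \emph{ESAIM Probab. Stat.}, 10, 2006.
\bibitem[Cover and Hart(1967)]{CH67} T.~M. Cover and P.~E. Hart. Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory}, 13(1), 1967.
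\bibitem[Crammer et~al.(2002)]{CGNT02} K.~Crammer, R.~Gilad-Bachrach, A.~Navot, and N.~Tishby. Margin analysis of the LVQ algorithm. In \emph{NIPS}, 2002.
\bibitem[Devroye et~al.(1996)]{DGL96} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem[Eppstein(2022)]{Epp22} D.~Eppstein. Finding relevant points for nearest-neighbor classification. In \emph{SOSA}, 2022. arXiv:2110.06163.
\bibitem[Gottlieb et~al.(2014)]{GKK14} L.~Gottlieb, A.~Kontorovich, and R.~Krauthgamer. Efficient classification for metric data. \emph{IEEE Trans. Inform. Theory}, 60(9), 2014.
\bibitem[Gottlieb et~al.(2018)]{GKN18} L.~Gottlieb, A.~Kontorovich, and P.~Nisnevitch. Near-optimal sample compression for nearest neighbors. \emph{IEEE Trans. Inform. Theory}, 64(6), 2018.
\bibitem[Hanneke et~al.(2021)]{HKSW21} S.~Hanneke, A.~Kontorovich, S.~Sabato, and R.~Weiss. Universal Bayes consistency in metric spaces. \emph{Ann. Statist.}, 49(4), 2021.
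\bibitem[Hart(1968)]{Hart68} P.~E. Hart. The condensed nearest neighbor rule. \emph{IEEE Trans. Inform. Theory}, 14(3), 1968.
\bibitem[Hoffman et~al.(2006)]{HHP06} C.~Hoffman, A.~E. Holroyd, and Y.~Peres. A stable marriage of Poisson and Lebesgue. \emph{Ann. Probab.}, 34(4), 2006.
\bibitem[Kerem and Weiss(2023)]{KeW23} O.~Kerem and R.~Weiss. On error and compression rates for prototype rules. In \emph{AAAI}, 2023.
\bibitem[Kontorovich et~al.(2017)]{KSW17} A.~Kontorovich, S.~Sabato, and R.~Weiss. Nearest-neighbor sample compression: efficiency, consistency, infinite dimensions. In \emph{NIPS}, 2017. arXiv:1705.08184.
\bibitem[Kontorovich and Weiss(2015)]{KW15} A.~Kontorovich and R.~Weiss. A Bayes consistent 1-NN classifier. In \emph{AISTATS}, 2015. arXiv:1407.0208.
\bibitem[van~der Vaart and Wellner(1996)]{VW96} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
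\bibitem[von Luxburg and Bousquet(2004)]{LB04} U.~von Luxburg and O.~Bousquet. Distance-based classification with Lipschitz functions. \emph{J. Mach. Learn. Res.}, 5, 2004.
\bibitem[Yang et~al.(2020)]{YRWC20} Y.-Y. Yang, C.~Rashtchian, Y.~Wang, and K.~Chaudhuri. Robustness for non-parametric classification: a generic attack and defense. In \emph{AISTATS}, 2020.
\end{thebibliography}

\end{document}
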